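\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\wtgg}{\widetilde{\nabla}}
\newcommand{\tg}{\widetilde{g}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{A short proof of the convergence rate of the accelerated gradient method with composite noise in gradient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Vasin and Gasnikov for the accelerated method RE-AGM with composite (relative plus absolute) noise in the gradient. The method, its parameters and the admissible noise are unchanged. Estimating sequences are replaced by one potential inequality, which is the sum of three elementary relations. A two-line induction then secures the numerical constant. The resulting bound is stronger than the original one: absolute noise of size $\delta$ contributes at most $6\delta^2/\mu$, whatever the condition number. With other step sizes, the same inequality gives the more recent result that acceleration survives relative noise of order $(\mu/L)^{1/4}$.
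\end{abstract}

\section{Introduction}\label{sec:intro}

Our subject is the unconstrained problem
\begin{equation*}
    \min_{x\in\R^n} f(x),
\end{equation*}
where $f$ is differentiable and $L$-smooth in the Euclidean norm $\|\cdot\|$,
\begin{equation}\label{smooth}
    (\forall x,y\in\R^n)\quad f(x)\le f(y)+\langle\nabla f(y),x-y\rangle+\frac L2\|x-y\|^2,
\end{equation}
and $\mu$-strongly convex with $0<\mu\le L$,
\begin{equation}\label{strong}
    (\forall x,y\in\R^n)\quad f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle+\frac\mu2\|x-y\|^2.
\end{equation}
Write $x^*$ for the minimizer, $f^*=f(x^*)$, and $R=\|x^0-x^*\|$ for a starting point $x^0$. A method sees only an estimate $\wtgg f$ of the gradient, with \emph{composite noise}:
\begin{equation}\label{noise}
    (\forall x\in\R^n)\quad \|\wtgg f(x)-\nabla f(x)\|\le\alpha\|\nabla f(x)\|+\delta .
\end{equation}

The main theorem of Vasin and Gasnikov~\cite[Theorem~6.1]{VG} states that for $0\le\alpha\le1/3$ their method RE-AGM satisfies
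\begin{equation}\label{original}
\begin{aligned}
    f(x^N)-f^*
    &\le\left(1-\frac1{150}\Big(\frac{\mu}{2L}\Big)^{1-\gamma^*}\right)^N E_0
      +\left(\Big(\frac{2L}{\mu}\Big)^{\gamma^*}+5\right)\frac{\delta^2}{\mu}\\
    &\le\left(1-\frac1{300}\Big(\frac{\mu}{L}\Big)^{1-\gamma^*}\right)^N E_0
      +\left(2\Big(\frac{L}{\mu}\Big)^{\gamma^*}+5\right)\frac{\delta^2}{\mu}.
\end{aligned}
\end{equation}
Here and below
\begin{equation*}
    E_0=f(x^0)-f^*+\frac\mu4R^2,\qquad
    \gamma^*=\min\Big\{\log_{\mu/2L}(3\alpha),\frac12\Big\},
\end{equation*}
with $\gamma^*=1/2$ when $\alpha=0$. We prove~\eqref{original} directly from \eqref{smooth}--\eqref{noise}. Earlier work is discussed in Section~\ref{sec:related}. The results are summarized in Section~\ref{sec:contribution} and stated in Section~\ref{sec:method}, and the Appendix contains the complete proofs.

\section{Motivation}\label{sec:motivation}

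Condition~\eqref{noise} covers rounding errors, biased compression and finite differences~\cite[Section~2]{VG}. The accelerated results of~\cite{VG} on regularization and stopping rules (Theorems~7.2, 9.2 and~9.3 there) all rest on~\eqref{original}. There are two reasons to look for another proof of it.

The first is length. The proof in~\cite[Appendix~C]{VG} builds an estimating sequence through eight lemmas. It also uses a separate descent lemma, a splitting of the noise into two vector fields, and a bound on the angle between the true and the perturbed gradient.

The second is the constant. In the version of March 2026, the accumulated error is bounded by a quantity $\delta_0/\omega$ which, by its definition, is at least $\big(8(2L/\mu)^{\gamma^*}+4\big)\delta^2/\mu$. The factor $8$ is lost in the final computation. That argument therefore leads to a larger noise term than the one in~\eqref{original}. We show that~\eqref{original} is nevertheless true as stated.

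\section{Related Work}\label{sec:related}

\subsection{Relative and absolute error}

\begin{itemize}
    \item For $\alpha=0$, the analyses in~\cite{DGN,VGDS} give the accelerated rate with a noise term of order $\sqrt{L/\mu}\,\delta^2/\mu$.

    \item For $\delta=0$, acceleration with $\alpha=O(\sqrt{\mu/L})$ was obtained in~\cite{Gannot,Kornilov}. RE-AGM and its intermediate rates come from~\cite{V25}, and~\cite{VG} extends them to composite noise.

    \item Gaucher, Dieuleveut and Hendrikx~\cite{GDH} obtain the accelerated rate for $\alpha=O((\mu/L)^{1/4})$, with noise term $O(\delta^2/\mu)$, through an extragradient scheme. They also survey earlier results with a noise term of this order.

    \item Vasin, Tyurin and Gasnikov~\cite[Theorem~3.2]{VTG} use the recursion of RE-AGM with new parameters and a backtracking test built on an estimating sequence. For $\alpha\le1/3$ they prove
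    \begin{equation}\label{later}
        f(x^N)-f^*\le\exp\left(-\frac{N}{250\max\{\sqrt{L/\mu},\,9\alpha^2L/\mu\}}\right)E_0+57\frac{\delta^2}{\mu}.
    \end{equation}
    Another method, obtained with the framework of~\cite{LT}, allows every $\alpha<1$ and reaches accuracy $136\,\delta^2/((1-\alpha)^2\mu)$; see~\cite[Remark~3.1]{VTG}.

    \item The paper~\cite{VG} also states lower bounds. Its authors have since reported that the reduction behind them is incorrect~\cite[Remark~2.1]{VG2}, and we do not consider them.
\end{itemize}

The results of~\cite{GDH,VTG,LT} have a better order than~\eqref{original}, but they do not imply it. They concern other methods or other parameters, and their noise constants are unspecified or larger than the value $6$ that~\eqref{original} requires at $\alpha=1/3$. Our comparison with these three works rests on their algorithms and statements, not on their full proofs.

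\subsection{Proof techniques}

Our potential is the standard one for Nesterov's method~\cite{Nesterov} with strong convexity parameter $\mu/2$; see~\cite{BG,WRJ}. Spending the other half of the strong convexity on the gradient error goes back at least to~\cite{DGN}. Expanding $\langle\nabla f,\wtgg f\rangle$ into three squares is the usual treatment of biased gradient descent~\cite{AS}, and~\cite{VTG} also works with $\|\wtgg f\|^2$ in place of $\|\nabla f\|^2$. Bounding a convex functional by writing a scheme as a convex combination of Euler steps is an idea from numerical analysis~\cite{SO}. We claim none of these devices, only the proof of~\eqref{original} assembled from them.

\section{Contribution}\label{sec:contribution}

\begin{itemize}
    \item Theorem~\ref{th:main} proves~\eqref{original} for the original method and parameters, with the noise term reduced to $6\delta^2/\mu$. The proof uses one lemma about the iterates (Lemma~\ref{lem:step}) and one arithmetic check of the parameters (Lemma~\ref{lem:par}). It needs no estimating sequence, splitting of the noise or angle bound, and it invokes no outside result.

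    \item Theorem~\ref{th:tuned} derives a bound of the form~\eqref{later} from the same Lemma~\ref{lem:step} in a few lines. With our choice of parameters, the constants $250$ and $57$ become $3$ and $11/2$. The order of this bound is not new.
\end{itemize}

\section{Accelerated method (RE-AGM)}\label{sec:method}

The method~\cite[Algorithm~2]{VG} starts from $u^0=x^0$ and iterates
\begin{equation}\label{method}
\begin{aligned}
    y^k&=\frac{\omega u^k+x^k}{1+\omega},\\
    u^{k+1}&=(1-\omega)u^k+\omega y^k-\frac{2\omega}{\mu}\wtgg f(y^k),\\
    x^{k+1}&=y^k-h\wtgg f(y^k).
\end{aligned}
\end{equation}
To describe its parameters, put $t=(\mu/2L)^{\gamma^*}=\max\{3\alpha,\sqrt{\mu/2L}\}$. Then
\begin{equation}\label{param}
\begin{gathered}
    h=\frac1{4L}\Big(\frac{1-\alpha}{1+\alpha}\Big)^{3/2},\qquad
    q=\frac{(1-\alpha)^3}{1+\alpha}\,\frac{\mu}{16L},\\
    s=\Big(1+\frac t4\Big)(1+\alpha)^2+2\alpha^2,\qquad
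    m=\Big(1-\frac t4\Big)(1-\alpha)^2-2\alpha^2,\\
    \omega\ \text{ is the largest root of }\ m\omega^2+(s-m)\omega=q .
\end{gathered}
\end{equation}

\begin{theorem}\label{th:main}
Assume \eqref{smooth}--\eqref{noise} with $0\le\alpha\le1/3$. For every $N\ge0$, method~\eqref{method} with parameters~\eqref{param} satisfies
\begin{equation*}
    f(x^N)-f^*\le\left(1-\frac1{140}\Big(\frac{\mu}{2L}\Big)^{1-\gamma^*}\right)^N E_0+6\,\frac{\delta^2}{\mu}.
\end{equation*}
In particular, \eqref{original} holds.
\end{theorem}

\begin{remark}
The proof follows the potential
\begin{equation*}
    E_k=f(x^k)-f^*+\frac\mu4\|u^k-x^*\|^2 .
\end{equation*}
The update of $u^k$ produces a multiple of $\|\wtgg f(y^k)\|^2$. In~\cite{VG} such terms are compared with $\|\nabla f(y^k)\|^2$ from above and from below, which is the source of the factor $(2L/\mu)^{\gamma^*}$. No comparison is needed, because the gradient step supplies the same term with the opposite sign.
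\end{remark}

\begin{remark}
The potential alone gives the noise term $\big(3+\frac{3\mu h}{4\omega}\big)\delta^2/\mu$. By Lemma~\ref{lem:par} this is always below $38\,\delta^2/\mu$, and it is at most $6\delta^2/\mu$ when $\mu h\le4\omega$. The case $\mu h>4\omega$ is treated separately only to reach the constant~$6$. In that case the method does not extrapolate at all: it alternates gradient steps with averaging, so it inherits the noise term of gradient descent.
\end{remark}

With freely chosen parameters, the potential alone gives a faster rate.

\begin{theorem}\label{th:tuned}
Assume \eqref{smooth}--\eqref{noise} with $0\le\alpha\le1/3$. For every $N\ge0$, method~\eqref{method} with
\begin{equation*}
    h=\frac1{2L},\qquad \omega=\frac1{3\max\{\sqrt{L/\mu},\,9\alpha^2L/\mu\}}
\end{equation*}
satisfies
\begin{equation*}
    f(x^N)-f^*\le(1-\omega)^NE_0+\frac{11}2\,\frac{\delta^2}{\mu}.
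\end{equation*}
\end{theorem}

\appendix

\section{Normalization and parameters}\label{app:par}

Replace $f$ by $(f(x^*+\cdot)-f^*)/\mu$, the oracle by $\wtgg f(x^*+\cdot)/\mu$, and $(L,\delta,h)$ by $(L/\mu,\delta/\mu,\mu h)$. This translates the iterates by $-x^*$, keeps $\alpha$ and $\omega$, and divides both sides of each claimed bound by $\mu$. So from now on
\begin{equation*}
    x^*=0,\qquad f^*=0,\qquad \mu=1\le L,\qquad E_k=f(x^k)+\tfrac14\|u^k\|^2 .
\end{equation*}

\begin{lemma}\label{lem:par}
For $0\le\alpha\le1/3$, the parameters~\eqref{param} satisfy
\begin{equation*}
    h\le\frac1{4L},\qquad \omega^2\le\frac h8,\qquad \alpha\omega\le\frac h6,\qquad
    \omega\ge\frac1{93}\Big(\frac1{2L}\Big)^{1-\gamma^*}.
\end{equation*}
\end{lemma}

\begin{proof}
The first bound is clear. From $3\alpha\le t\le1$ and $\frac1{2L}\le t^2$ we get
\begin{gather*}
    \frac19\le m\le1,\qquad
    \frac t2\le s-m=4\alpha+4\alpha^2+\frac t2(1+\alpha^2)\le\frac{7t}3,\\
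    \frac1{72L}\le q\le\frac{t^2}8,\qquad
    q=\frac h4(1-\alpha)\sqrt{1-\alpha^2}\le\frac h4 .
\end{gather*}
Hence $\omega>0$ and $\omega t/2\le\omega(s-m+m\omega)=q$. This gives $\omega\le t/4$ and $\omega t\le h/2$, and so $\omega^2\le h/8$ and $\alpha\omega\le h/6$. Finally, $\frac1{72L}\le q\le\omega\big(\frac{7t}3+\frac t4\big)$ gives $\omega\ge\frac1{93}\cdot\frac1{2Lt}$, which is the last bound.
\end{proof}

\section{Accelerated method: proofs}\label{app:proofs}

Within one iteration we drop the index $k$, mark the index $k+1$ by a plus sign, and write
\begin{equation*}
    g=\nabla f(y),\qquad \tg=\wtgg f(y),\qquad \zeta=\tg-g .
\end{equation*}
The next lemma makes no assumption on $\zeta$.

\begin{lemma}\label{lem:step}
If $0<\omega\le1$ and $2\omega^2\le h(1-Lh)$, then a step of~\eqref{method} satisfies
\begin{equation}\label{step}
    E^+\le(1-\omega)E+\Big(\frac h2+2\omega\Big)\|\zeta\|^2-\frac h2\|g\|^2 .
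\end{equation}
\end{lemma}

\begin{proof}
Put $d=u-y$ and $z=(1-\omega)u+\omega y=y+(1-\omega)d$. Then~\eqref{method} gives $y-x=\omega d$ and $u^+=z-2\omega\tg$.

Smoothness~\eqref{smooth} and the identity $2\langle g,\tg\rangle=\|g\|^2+\|\tg\|^2-\|\zeta\|^2$ give
\begin{equation}\label{one}
    f(x^+)\le f(y)+\frac h2\big(\|\zeta\|^2-\|g\|^2\big)-\frac h2(1-Lh)\|\tg\|^2 .
\end{equation}
By~\eqref{strong}, $f(y)\le f(x)+\omega\langle g,d\rangle$ and $f(y)\le\langle g,y\rangle-\frac12\|y\|^2$. Averaging these with weights $1-\omega$ and $\omega$ gives
\begin{equation}\label{two}
    f(y)\le(1-\omega)f(x)+\omega\langle g,z\rangle-\frac\omega2\|y\|^2 .
\end{equation}
Expanding $\|z-2\omega\tg\|^2$ gives
\begin{equation}\label{three}
    \frac14\|u^+\|^2=\frac{1-\omega}4\|u\|^2+\frac\omega4\|y\|^2-\frac{\omega(1-\omega)}4\|d\|^2
    -\omega\langle\tg,z\rangle+\omega^2\|\tg\|^2 .
\end{equation}
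Add \eqref{one}, \eqref{two} and \eqref{three}. The total coefficient of $\|\tg\|^2$ is nonpositive by assumption, so
\begin{align*}
    E^+\le{}&(1-\omega)E+\frac h2\big(\|\zeta\|^2-\|g\|^2\big)\\
    &-\omega\Big[\frac14\|y\|^2+\langle\zeta,y\rangle\Big]
     -\omega(1-\omega)\Big[\frac14\|d\|^2+\langle\zeta,d\rangle\Big].
\end{align*}
Each square bracket is at least $-\|\zeta\|^2$, and~\eqref{step} follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:main}}]
By the last bound of Lemma~\ref{lem:par} and $\frac23\cdot\frac1{93}>\frac1{140}$, it suffices to show
\begin{equation}\label{goal}
    f(x^N)\le\big(1-\tfrac23\omega\big)^NE_0+6\delta^2 .
\end{equation}
The first two bounds of that lemma show that Lemma~\ref{lem:step} applies. By~\eqref{noise} and convexity of the square,
\begin{equation}\label{square}
    \|\zeta\|^2\le\Big(\alpha\|g\|+(1-\alpha)\frac{\delta}{1-\alpha}\Big)^2\le\alpha\|g\|^2+\frac32\delta^2 .
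\end{equation}

\emph{Case $h\le4\omega$.} Insert~\eqref{square} into~\eqref{step}. The coefficient of $\|g\|^2$ is $\frac{\alpha h}2+2\alpha\omega-\frac h2\le\frac h6+\frac h3-\frac h2=0$. Therefore
\begin{equation*}
    E^+\le(1-\omega)E+\big(\tfrac34h+3\omega\big)\delta^2\le(1-\omega)E+6\omega\delta^2 .
\end{equation*}
So $f(x^N)\le E_N\le(1-\omega)^NE_0+6\delta^2$, which implies~\eqref{goal}.

\medskip
\emph{Case $h>4\omega$.} We have $f(y)\le\langle g,y\rangle-\frac12\|y\|^2\le\frac12\|g\|^2$. Together with~\eqref{one}, \eqref{square} and $\alpha\le\frac13$, this gives $f(x^+)\le(1-\frac23h)f(y)+\frac34h\delta^2$. In terms of the convex function $\varphi=f-\frac98\delta^2$,
\begin{equation}\label{descent}
    \varphi(x^+)\le\big(1-\tfrac23h\big)\varphi(y),\qquad\text{where }\ 0<1-\tfrac23h<1-\tfrac83\omega .
\end{equation}

Put $\theta=2\omega/h$, so that $\omega<\theta<\frac12$, and define $p^k$ by $u^k=\theta x^k+(1-\theta)p^k$. The gradient cancels from the update of $p$:
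\begin{equation*}
    (1-\theta)(p^+-p)=(u^+-u)-\theta(x^+-x)=-(1+\theta)(y-x).
\end{equation*}
Since $y-x=\frac{\omega}{1+\omega}(u-x)=\frac{\omega(1-\theta)}{1+\omega}(p-x)$, we obtain
\begin{equation*}
    y=(1-a)x+ap,\qquad p^+=(1-b)p+bx,\qquad
    a=\frac{\omega(1-\theta)}{1+\omega},\quad b=\frac{\omega(1+\theta)}{1+\omega}.
\end{equation*}
These are convex combinations, because $0\le a\le\omega\le b\le1$.

Let $A_k=(1-\frac23\omega)^kE_0\ge0$. We claim that $\varphi(x^k)\le A_k$ and $\varphi(p^k)\le3A_k$ for all $k$. This holds for $k=0$, since $p^0=x^0$. If it holds for $k$, then convexity of $\varphi$ and~\eqref{descent} give
\begin{align*}
    \varphi(p^{k+1})&\le(3-2b)A_k\le(3-2\omega)A_k=3A_{k+1},\\
    \varphi(x^{k+1})&\le\big(1-\tfrac23h\big)(1+2a)A_k\le\big(1-\tfrac83\omega\big)(1+2\omega)A_k\le A_{k+1}.
\end{align*}
So $f(x^N)\le A_N+\frac98\delta^2$, which again implies~\eqref{goal}.

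\medskip
Finally, $0\le\gamma^*\le\frac12$. Thus $6\le(2L/\mu)^{\gamma^*}+5$, which gives the first line of~\eqref{original}. The second line follows from $2^{1-\gamma^*}\le2$ and $2^{\gamma^*}\le2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:tuned}}]
Here $2\omega^2\le\frac2{9L}\le\frac1{4L}=h(1-Lh)$, so Lemma~\ref{lem:step} applies. Also $\alpha^2\omega\le\frac2{27}h$ and $h\le\frac32\omega$. Insert $\|\zeta\|^2\le2\alpha^2\|g\|^2+2\delta^2$ into~\eqref{step}. The coefficient of $\|g\|^2$ is $\alpha^2(h+4\omega)-\frac h2\le\big(\frac19+\frac8{27}-\frac12\big)h<0$. Hence
\begin{equation*}
    E^+\le(1-\omega)E+(h+4\omega)\delta^2\le(1-\omega)E+\tfrac{11}2\omega\delta^2,
\end{equation*}
and so $f(x^N)\le E_N\le(1-\omega)^NE_0+\frac{11}2\delta^2$.
\end{proof}

\end{document}
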